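\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{algo}{Algorithm}
\newcommand{\W}{\mathcal{W}}
\newcommand{\grow}{\rightsquigarrow}

\title{Using Viable Estimates to Synthesize Nonblocking\\
Opacity-Enforcing Supervisors with an Optimal Time Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A supervisor that protects a secret of a discrete-event system should also let the system finish its tasks. We study this problem when the adversary knows the supervisor and the supervisor observes all controllable events and all events visible to the adversary. We compute the maximally permissive nonblocking supervisor that enforces current-state opacity, or report that there is none, in deterministic time $2^{N+o(N)}$ times a polynomial. Here $N$ is the number of states of the supervisor's observer, which under full observation is the number $n$ of plant states. With no complexity hypothesis, we prove that the base $2$ is optimal for deterministic random-access machines, even under full observation and without tasks. Under full observation, with $n\ge3$ and an unrestricted alphabet, the closed loop needs exactly $3n2^{n-3}-1$ states in the worst case. If controllable events may be unobservable, the nonblocking problem is undecidable for deterministic supervisors but solvable for nondeterministic ones. We also give a counterexample to the subobserver algorithm of Moulton et al.
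\end{abstract}

\section{Introduction}
A discrete-event system (DES) is opaque if an adversary who sees some of its events can never be sure that it is in a secret state. A supervisor can try to enforce opacity by disabling events. When the supervisor is public, however, each behaviour that it removes is also an innocent explanation that the adversary can rule out, so closing one leak may open another.

Dubreil, Darondeau and Marchand~\cite{DDM} resolved this circularity for a supervisor that observes the controllable events and the adversary's events. They showed that the maximally permissive solution is finite-state and computable. Under the same assumptions, Moulton et al.~\cite{Moulton} proposed an algorithm that prunes and relabels the product of the plant with a single observer. Their main theorem asserts that the output is correct and maximally permissive, and they give the time bound $O(n2^n|\Sigma|)$ for a fully observed plant with $n$ states and alphabet $\Sigma$. Neither method prevents blocking, so the controlled plant may keep its secret and be unable to finish its work. Alternating opacity enforcement with the usual removal of blocking behaviour does not solve the problem, because the alternation need not terminate (Section~\ref{sec:example}).

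In this paper we show that the theorem of~\cite{Moulton} fails as stated, and we replace it with a stronger one. Under the same assumptions on events, we compute the maximally permissive supervisor that enforces opacity and is nonblocking for any number of tasks (Theorem~\ref{thm:main}). For a fully observed plant the time is $2^{n+o(n)}$ times a polynomial. Without tasks it is $O((n+|\Sigma|)2^n)$, with the supervisor returned as a lookup table. We also find the exact worst-case size of the closed loop under full observation (Theorem~\ref{thm:size}).

We then establish two limits. First, no deterministic random-access machine solves the problem in time $2^{(1-\eta)n}$ times a polynomial, for any $\eta>0$ (Theorem~\ref{thm:lower}). This bound is unconditional, and it holds for fully observed plants with no tasks and a two-state adversary observer. Second, Moulton et al.\ suggest relaxing the assumption that controllable events are observable. With a single task, dropping it makes the problem undecidable (Theorem~\ref{thm:undec}), although our algorithm still applies if the supervisor may be nondeterministic (Corollary~\ref{cor:nd}).

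\section{Problem Definition and Related Works}
We fix notation, state the control problem, and describe the work on which we build.

\subsection{Discrete-event systems}
A plant is a deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with a partial transition function, $n=|Q|$ states and generated language $L(G)$. The supervisor controls the events in $\Sigma_c$ and observes those in $\Sigma_s$. The adversary observes the events in $\Sigma_a$, which we call \emph{visible}. Events in $\Sigma_s\setminus\Sigma_a$ are \emph{hidden}. The natural projections onto $\Sigma_s^*$ and $\Sigma_a^*$ are $P_s$ and $P_a$.

Let $\Gamma=\{\gamma:\Sigma\setminus\Sigma_c\subseteq\gamma\subseteq\Sigma\}$ be the set of control patterns. A supervisor is any map $S:\Sigma_s^*\to\Gamma$. The closed-loop language $L(S/G)$ contains $\epsilon$, and it contains $s\sigma\in L(G)$ exactly when $s\in L(S/G)$ and $\sigma\in S(P_s(s))$.

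The supervisor's observer is the usual subset automaton $D=(X,\Sigma_s,\xi,x_0)$, where
\[
\xi(x_0,u)=\{\delta(q_0,s):s\in L(G),\ P_s(s)=u\}\qquad\text{for }u\in P_s(L(G)).
\]
We put $N=|X|$. Under \emph{full observation}, $\Sigma_s=\Sigma$, we take $D=G$ and identify a state with its singleton, so $N=n$. For $R\subseteq X$, we write $\xi(R,\sigma)$ for the set of $\sigma$-successors of members of $R$.

A \emph{configuration} is a pair $(q,x)$ with $q\in x\in X$. If $\delta(q,\sigma)$ is defined, then $\sigma$ takes $(q,x)$ to $(\delta(q,\sigma),x')$, where $x'=\xi(x,\sigma)$ for $\sigma\in\Sigma_s$ and $x'=x$ otherwise. A string $s\in L(G)$ reaches the configuration $(\delta(q_0,s),x(s))$, where $x(s)=\xi(x_0,P_s(s))$.

\subsection{Enforcing opacity without blocking}
We are given secret states $Q_S\subseteq Q$ and \emph{tasks} $F_1,\dots,F_k\subseteq Q$, with $k\ge0$.

\begin{definition}[Valid supervisor]
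A supervisor $S$ is \emph{valid} if $K=L(S/G)$ has both of the following properties.
\begin{enumerate}
\item \emph{Current-state opacity}: for every $s\in K$ there is $t\in K$ with $P_a(t)=P_a(s)$ and $\delta(q_0,t)\notin Q_S$.
\item \emph{Nonblocking}: for every $s\in K$ and every task $F_j$ there is $t$ with $st\in K$ and $\delta(q_0,st)\in F_j$.
\end{enumerate}
A valid supervisor is \emph{maximally permissive} if its closed-loop language contains that of every valid supervisor.
\end{definition}

The requirement $t\in K$ in the first property expresses that the adversary knows $S$.

\begin{problem}[Nonblocking Opacity Control Problem]\label{prob}
Given $G$, $Q_S$, the tasks, and event sets with $\Sigma_c\subseteq\Sigma_s$ and $\Sigma_a\subseteq\Sigma_s$, decide whether a valid supervisor exists. If so, construct a maximally permissive one.
\end{problem}

The case $k=0$ is the problem of~\cite{Moulton}, and $k=1$ adds the standard nonblocking requirement~\cite{RW}. Both inclusions are assumed until Section~\ref{sec:unobs}.

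\subsection{Other approaches to opacity control}
Table~\ref{tab} lists the closest formulations. The closest correct result is that of Dubreil et al.~\cite{DDM}. For $k=0$, the existence and computability of a finite-state maximally permissive supervisor are theirs. So are the ideas of pairing the true state with a set of states and of passing to the supervisor's observer. We know of no earlier solution to Problem~\ref{prob} with tasks.

\begin{table}[htb]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Approach & Event sets & Adversary knows $S$\\
\midrule
\cite{Badouel} & Concurrent secrets & $\Sigma_c=\Sigma_s=\Sigma$ & yes\\
\cite{DDM} & Condensed state estimates & $\Sigma_c,\Sigma_a\subseteq\Sigma_s$ & yes\\
\cite{YL} & All-enforcement structure & $\Sigma_a=\Sigma_s$ & yes\\
\cite{Tong} & Augmented I-observer & arbitrary & no\\
\cite{Moulton} & Relabelling one observer & $\Sigma_c,\Sigma_a\subseteq\Sigma_s$ & yes\\
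\cite{Cui} & Information-state game & arbitrary & sees its decisions\\
This paper & Viable estimates, with tasks & $\Sigma_c,\Sigma_a\subseteq\Sigma_s$ & yes\\
\bottomrule
\end{tabular}
\caption{Formulations of opacity control.}\label{tab}
\end{table}

Our pruning of estimates resembles the computation of almost-sure winning sets in games of imperfect information~\cite{CDHR}. Decremental graph algorithms have been used to accelerate similar fixed points for Markov decision processes~\cite{CDHS}. Nondeterministic supervisors for opacity were introduced by Xie, Yin and Li~\cite{XYL}.

For the verification of opacity, Balun, Masopust and Osi\v{c}ka~\cite{BMO} exclude time $2^{n/(2+\eta)}$ under the Strong Exponential Time Hypothesis. Refutations of even the weaker Exponential Time Hypothesis were announced in 2026 (see~\cite{SH}), which makes an unconditional bound desirable. Our bound for control comes from a time hierarchy theorem, as do the bounds for pebble games in~\cite{AIK}. To keep the exponent exact, we use the insight of Heath, Kolesnikov and Ostrovsky~\cite{HKO} and Heath~\cite{Heath} that circuits with cycles simulate random access with polylogarithmic overhead. We prove the version that we need.

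\section{Relating Estimates: Open Loop versus Closed Loop}\label{sec:relate}
Let $H$ be the observer of the uncontrolled plant with respect to $\Sigma_a$. Can the adversary's estimates under control be recovered by relabelling $H$? The next construction shows that $H$ may contain almost no information about them.

\begin{proposition}[Two-state observers are as hard as arbitrary ones]\label{prop:screen}
Every fully observed instance with $n$ states can be turned, in polynomial time, into a fully observed instance with $n+2$ states that has the same valid closed-loop languages and whose observer $H$ has two states.
\end{proposition}
\begin{proof}
Add a non-secret state $q_\star$ and a secret state $q_\bot$. Give $q_\star$ a self-loop on each old visible event. Using fresh events, add
\begin{itemize}
\item a hidden controllable transition $q_0\xrightarrow{e}q_\star$;
\item a hidden uncontrollable transition $q_\star\xrightarrow{e_q}q$ for every $q\in Q$;
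\item a visible uncontrollable transition $q_\star\xrightarrow{\#}q_\bot$.
\end{itemize}
The states of $H$ are $A=Q\cup\{q_\star\}$ and $\{q_\bot\}$. The event $\#$ discloses the secret, so a valid supervisor never allows $e$ to occur. Without $e$, the behaviour is that of the original plant.
\end{proof}

Apply this construction to the plant $0\xrightarrow{a}1$, where $1$ is secret, $a$ is visible and controllable, and $k=0$. Disabling $a$ and $e$ is valid. The \texttt{SYNTHESIZE} algorithm of~\cite{Moulton} deletes $(q_\bot,\{q_\bot\})$ and $(q_\star,A)$ from $G\parallel H$, relabels $A$ as $\{0,1\}$, and stops. Its closed-loop language is $\{\epsilon,a\}$, in which $a$ discloses the secret.

Theorems~2 and~3 of~\cite{Moulton} therefore fail as stated. The proof of the former assumes, in order to apply Lemma~5 of that paper, that strings reaching the same state of $G\parallel H$ are kept or removed together. Here $a$ and $ee_1$ both reach $(1,A)$, and only the second is removed. The subobserver theorem, Theorem~1 of~\cite{Moulton}, is not affected.

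We will instead characterize the estimates that control can sustain. For a supervisor $S$ and $w\in\Sigma_a^*$, define the \emph{estimate}
\[
E_S(w)=\{x(s):s\in L(S/G),\ P_a(s)=w\}\subseteq X .
\]

\begin{lemma}[Estimates determine the possible configurations]\label{lem:normal}
The strings $s\in L(S/G)$ with $P_a(s)=w$ reach exactly the configurations $(q,x)$ with $x\in E_S(w)$. In particular, $L(S/G)$ is opaque if and only if every nonempty $E_S(w)$ has a member $x\not\subseteq Q_S$.
\end{lemma}
\begin{proof}
Let $s\in L(S/G)$, $P_a(s)=w$ and $q\in x(s)$. Some $t\in L(G)$ with $P_s(t)=P_s(s)$ reaches $(q,x(s))$. Since $\Sigma_c\subseteq\Sigma_s$, each controllable event of $t$ also occurs in $s$ after the same supervisor observation. Hence $t\in L(S/G)$. Since $\Sigma_a\subseteq\Sigma_s$, we have $P_a(t)=w$. The other inclusion is immediate.
\end{proof}

Call $R\subseteq X$ \emph{admissible} if it is empty, or if it has a member $x\not\subseteq Q_S$ and is closed under uncontrollable hidden transitions of $D$. A \emph{growth step} adds to a set one new successor of one of its members under a hidden event. Write $B\grow R$ if zero or more growth steps lead from $B$ to $R$. For $a\in\Sigma_a$, write $R\to_aR'$ if
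\[
B\grow R'\quad\text{for some }B\subseteq\xi(R,a),\text{ where }B=\xi(R,a)\text{ if }a\notin\Sigma_c .
\]
Performing two sequences of growth steps one after the other shows that both relations respect unions:
\begin{equation}\label{eq:union}
\begin{aligned}
B_1\grow R_1,\ B_2\grow R_2&\implies B_1\cup B_2\grow R_1\cup R_2,\\
R_1\to_aR_1',\ R_2\to_aR_2'&\implies R_1\cup R_2\to_aR_1'\cup R_2'.
\end{aligned}
\end{equation}

Let $\W$ be a family of subsets of $X$. A \emph{$\W$-run} is a finite sequence of pairs $(c_i,R_i)$, where $c_i=(q_i,x_i)$ is a configuration and $x_i\in R_i\in\W$, together with events $\sigma_i$ taking $c_{i-1}$ to $c_i$. We require $R_{i-1}\to_{\sigma_i}R_i$ if $\sigma_i$ is visible, and $R_i=R_{i-1}$ otherwise.

\begin{definition}[Viable family]
A family $\W$ of admissible sets with $\emptyset\in\W$ is \emph{viable} if every $R\in\W$ satisfies the following conditions.
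\begin{enumerate}
\item[(V1)] For each $a\in\Sigma_a$ there is $R'\in\W$ with $R\to_aR'$.
\item[(V2)] For each configuration $c=(q,x)$ with $x\in R$ and each task $F_j$, some $\W$-run from $(c,R)$ ends with its plant state in $F_j$.
\end{enumerate}
\end{definition}

For controllable $a$, condition (V1) always holds with $R'=\emptyset$. The family $\{\emptyset\}$ is viable, and both conditions persist when $\W$ is enlarged. The union $\W^*$ of all viable families is therefore the greatest viable family.

\begin{lemma}[Valid supervisors have viable estimates]\label{lem:necessary}
If $S$ is valid, then $\{x_0\}\grow E_S(\epsilon)$. Moreover, $E_S(w)\in\W^*$ and $E_S(w)\to_aE_S(wa)$ for all $w\in\Sigma_a^*$ and $a\in\Sigma_a$.
\end{lemma}
\begin{proof}
Let $K=L(S/G)$. Suppose that $x\in E_S(w)$ and that $\xi(x,\sigma)$ is defined for an uncontrollable $\sigma$. Choose $q\in x$ with $\delta(q,\sigma)$ defined. By Lemma~\ref{lem:normal}, some $s\in K$ with $P_a(s)=w$ reaches $(q,x)$, and then $s\sigma\in K$. Applied to hidden events, this observation and opacity show that $E_S(w)$ is admissible.

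Put $B=\{x(sa):sa\in K,\ P_a(s)=w\}$. Then $B\subseteq\xi(E_S(w),a)$, and the same observation gives equality when $a$ is uncontrollable. Every string of $K$ with projection $wa$ extends one of these strings $sa$ by events outside $\Sigma_a$. Since $K$ is prefix-closed, $B\grow E_S(wa)$. Likewise, $\{x_0\}\grow E_S(\epsilon)$.

Thus the estimates, together with $\emptyset$, satisfy (V1). For (V2), use Lemma~\ref{lem:normal} to reach the given configuration, extend that string in $K$ to the task, and pair each successive configuration with the current estimate. The family is viable, so it is contained in $\W^*$.
\end{proof}

\begin{lemma}[Viable sets can be merged]\label{lem:union}
The family $\W^*$ is closed under union.
\end{lemma}
\begin{proof}
We show that $\W'=\{R_1\cup R_2:R_1,R_2\in\W^*\}$ is viable. Its members are admissible, and (V1) follows from~\eqref{eq:union}. For (V2), let $c=(q,x)$ with, say, $x\in R_1$. Take a $\W^*$-run from $(c,R_1)$ to the task. Starting from $R_2$, use (V1) to choose successors in $\W^*$ along the same visible events. By~\eqref{eq:union}, taking unions step by step gives a $\W'$-run from $(c,R_1\cup R_2)$ to the task.
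\end{proof}

\section{Computing the Viable Estimates}
A set can have exponentially many successors under $\to_a$, so listing this relation would be too costly. We change sets one element at a time, which gives a sparse graph in which both viability conditions become reachability conditions.

\subsection{The \texttt{PRUNE} algorithm}
For a family $\W$, we define a directed graph $\mathcal{H}(\W)$ with a distinguished sink. Some edges are \emph{gates}. Each gate belongs to a set $R$ and is present exactly when $R\in\W$. No other edge depends on $\W$.

The first part of the graph has a node $[B]$ for each $B\subseteq X$. It has an edge $[B]\to[B']$ for each growth step from $B$ to $B'$, and a gate of $R$ from $[R]$ to the sink.

Each task $F_j$ has its own part. Its nodes are $[\mathsf{run},c,B]$, $[\mathsf{drop},c,B]$ and $[\mathsf{add},c,B]$, for configurations $c=(q,x)$ and sets $B$ containing $x$. Its edges are as follows.
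\begin{enumerate}
\item Suppose that $\sigma$ takes $c$ to $c'=(q',x')$. Then $[\mathsf{run},c,R]$ has an edge to
\[
\begin{cases}
[\mathsf{run},c',R]&\text{if }\sigma\notin\Sigma_a\text{ and }x'\in R,\\
[\mathsf{add},c',\xi(R,\sigma)]&\text{if }\sigma\in\Sigma_a\setminus\Sigma_c,\\
[\mathsf{drop},c',\xi(R,\sigma)]&\text{if }\sigma\in\Sigma_a\cap\Sigma_c.
\end{cases}
\]
\item The node $[\mathsf{drop},c,B]$ has edges to $[\mathsf{add},c,B]$ and to $[\mathsf{drop},c,B\setminus\{y\}]$ for each $y\in B\setminus\{x\}$.
\item There is an edge $[\mathsf{add},c,B]\to[\mathsf{add},c,B']$ for each growth step from $B$ to $B'$.
\item The edge $[\mathsf{add},c,R]\to[\mathsf{run},c,R]$ is a gate of $R$.
\item If $q\in F_j$, then $[\mathsf{run},c,R]$ has an edge to the sink.
\end{enumerate}
A node is \emph{live} if it can reach the sink. A set $R$ \emph{depends on} the nodes $[\xi(R,a)]$ for $a\in\Sigma_a\setminus\Sigma_c$, and on all nodes $[\mathsf{run},c,R]$ in all task parts.

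\begin{algo}[\texttt{PRUNE}]
Initialize $\W$ to the family of all admissible sets and build $\mathcal{H}(\W)$. While some $R\in\W$ depends on a node that is not live, remove $R$ from $\W$ and delete its gates. Return $\W$.
\end{algo}

\subsection{Proof of correctness for the \texttt{PRUNE} algorithm}
\begin{theorem}\label{thm:prune}
The \texttt{PRUNE} algorithm returns $\W^*$.
\end{theorem}
\begin{proof}
The empty set is never removed: it can depend only on $[\emptyset]$, which its own gate keeps live. The node $[B]$ is live exactly when $B\grow R'$ for some $R'\in\W$. The dependencies in the first part therefore express (V1).

Now let $R\in\W$, and suppose that a visible event $a$ takes $c=(q,x)$, with $x\in R$, to $c'=(q',x')$. Follow the corresponding edge from $[\mathsf{run},c,R]$. The next $\mathsf{run}$ node on the path can be $[\mathsf{run},c',R']$ exactly when $x'\in R'\in\W$ and $R\to_aR'$. The rule against dropping $x'$ loses nothing, since $B\grow R'$ and $x'\in R'$ imply $B\cup\{x'\}\grow R'$. Paths from $[\mathsf{run},c,R]$ to the sink thus correspond to $\W$-runs that end in the task, and the remaining dependencies express (V2).

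So a set is removable exactly when it violates (V1) or (V2) relative to the current family. As long as $\W\supseteq\W^*$, no member of $\W^*$ does so. This inclusion holds initially and is therefore invariant. At termination $\W$ is viable, so $\W=\W^*$.
\end{proof}

\subsection{Time complexity analysis of the \texttt{PRUNE} algorithm}\label{sec:time}
We count operations on words long enough to address the tables being built. In particular, a subset of $X$ fits in a word. Charging logarithmic cost would only add a factor polynomial in $N$ and the input size.

Each entry $\xi(B,\sigma)$ is obtained in constant time from the entry for $B$ with one element removed. Admissibility and the available growth steps then take time $O(N+|\Sigma|)$ per set. There are at most $nN$ configurations. Hence the graph and its dependency lists have size and construction time $O(Z)$, where
\[
Z=(1+knN)(N+|\Sigma|)\,2^N .
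\]
When a node ceases to be live, we scan its dependency list once. It remains to detect these nodes.

If $k=0$, the graph is acyclic. Each node keeps a count of its edges to live nodes, and a node whose count reaches zero decrements the counts of its predecessors. This takes total time $O(Z)$.

For general $k$, we use the following result of van den Brand et al.~\cite[Corollary~1.9]{vdB}. In a directed graph with $m$ edges undergoing edge deletions, the set of nodes reachable from a fixed node can be maintained explicitly and deterministically in total time
\[
m\exp\bigl(O((\log m)^{5/6}\log\log m)\bigr).
\]
We apply it to the reverse of $\mathcal{H}(\W)$, starting at the sink. Then \texttt{PRUNE} takes time $2^{N+o(N)}\operatorname{poly}(n,|\Sigma|,k)$.

\section{Synthesizing Nonblocking Opacity-Enforcing Supervisors}
By Lemma~\ref{lem:union}, there is always a largest viable choice for the next estimate. Our supervisor makes that choice after every visible event.

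\subsection{The \texttt{SUPERVISE} algorithm}
For $B\subseteq X$, put
\[
g(B)=\bigcup\{R\in\W^*:B\grow R\},\qquad \bar g(B)=\bigcup_{B'\subseteq B}g(B').
\]
For $R\in\W^*$ and $a\in\Sigma_a$, let $\mu(R,a)$ be $g(\xi(R,a))$ if $a$ is uncontrollable, and $\bar g(\xi(R,a))$ otherwise.

\begin{algo}[\texttt{SUPERVISE}]
Build $D$, run \texttt{PRUNE}, and tabulate $\mu$. Put $R_\epsilon=g(\{x_0\})$. If $R_\epsilon=\emptyset$, report that there is no valid supervisor. Otherwise return $D$, $R_\epsilon$ and $\mu$, which represent the following supervisor $S^*$.

Its state is a pair $(x,R)$, initially $(x_0,R_\epsilon)$. For $\sigma\in\Sigma_s$, let $R'=\mu(R,\sigma)$ if $\sigma$ is visible and $R'=R$ otherwise. There is a $\sigma$-transition to $(\xi(x,\sigma),R')$ if $\xi(x,\sigma)$ is defined and lies in $R'$. A controllable event is enabled exactly when it has a transition.
\end{algo}

\subsection{Worked example}\label{sec:example}
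Consider the fully observed plant with initial state $0$ and transitions
\[
0\xrightarrow{a}0,\qquad 0\xrightarrow{h}1,\qquad
1\xrightarrow{u}2\xrightarrow{b}3,\qquad 1\xrightarrow{a}4\xrightarrow{b}5 .
\]
Let $\Sigma_a=\{a,b\}$, $Q_S=\{3\}$ and $F_1=\{0,3,5\}$. Only $u$ is uncontrollable.

Let $K_i$ be the prefix closure of $\{a^jhub,\ a^jhab:j\ge i\}$, so that $K_0=L(G)$. The only disclosing observation in $K_i$ is $a^ib$. The least restrictive way to enforce opacity removes just the string $a^ihub$. Then $a^ihu$ blocks, and the least restrictive way to prevent blocking disables $h$ after $a^i$. The result is $K_{i+1}$. Alternating exact algorithms for the two requirements therefore never terminates.

The \texttt{PRUNE} algorithm removes $\{0,1,2\}$ once and for all. From this set, state $2$ could complete the task only through the inadmissible set $\{3\}$. The set $\{0,1\}$ is inadmissible, while $\{0\}\in\W^*$. Hence $R_\epsilon=\mu(\{0\},a)=\{0\}$, and the closed-loop language is $a^*$.

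\subsection{Proof of correctness and time complexity}
\begin{theorem}[Main theorem]\label{thm:main}
Assume $\Sigma_c\subseteq\Sigma_s$ and $\Sigma_a\subseteq\Sigma_s$, and let $k\ge0$ be arbitrary. If a valid supervisor exists, then \texttt{SUPERVISE} returns a maximally permissive one. Otherwise it reports that none exists. The algorithm is deterministic and takes time
\[
2^{N+o(N)}\operatorname{poly}(n,|\Sigma|,k).
\]
Under full observation with $k=0$, it takes $O((n+|\Sigma|)2^n)$ word operations.
\end{theorem}
\begin{proof}
By definition, $\mu(R,a)$ is the union of all $R'\in\W^*$ with $R\to_aR'$. There is at least one such set by (V1). By~\eqref{eq:union} and Lemma~\ref{lem:union}, $\mu(R,a)$ is itself such a set, and hence the greatest one. Similarly, if $R_\epsilon\neq\emptyset$, then it is the greatest $R\in\W^*$ with $\{x_0\}\grow R$.

The map $\mu$ is monotone. Indeed, if $R_1\subseteq R_2$ are in $\W^*$, then~\eqref{eq:union} gives $R_2\to_a\mu(R_1,a)\cup\mu(R_2,a)$. This union is in $\W^*$, so $\mu(R_1,a)\subseteq\mu(R_2,a)$.

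If a valid supervisor exists, Lemma~\ref{lem:necessary} gives $R_\epsilon\ne\emptyset$. From now on assume $R_\epsilon\neq\emptyset$, and define $R_{wa}=\mu(R_w,a)$. Every uncontrollable transition of $D$ from $x$ is present at a state $(x,R)$ of $S^*$. For hidden events this follows from admissibility, and for visible events from $\xi(R,a)\subseteq\mu(R,a)$. Consequently,
\begin{equation}\label{eq:lang}
L(S^*/G)=\{s\in L(G):x(t)\in R_{P_a(t)}\text{ for every prefix }t\text{ of }s\}.
\end{equation}

\emph{Opacity.} We show by induction that $E_{S^*}(w)=R_w$. One inclusion follows from~\eqref{eq:lang}. For the other, suppose that equality holds for $w$, and choose $B\subseteq\xi(R_w,a)$ with $B\grow R_{wa}$. Let $y=\xi(x,a)\in B$ with $x\in R_w$, and choose $q\in x$ with $\delta(q,a)$ defined. By Lemma~\ref{lem:normal}, a closed-loop string $s$ with projection $w$ reaches $(q,x)$. By~\eqref{eq:lang}, $sa$ is a closed-loop string, so $y\in E_{S^*}(wa)$. The same argument with a hidden event applies to each growth step from $B$ to $R_{wa}$. It also gives the base case, starting from $\{x_0\}$. Every $R_w$ is admissible, so Lemma~\ref{lem:normal} yields opacity.

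\emph{Nonblocking.} Let $s\in L(S^*/G)$ reach $c$, and fix a task. By (V2), some $\W^*$-run $(c_i,T_i)_{0\le i\le r}$ with events $\sigma_1,\dots,\sigma_r$ leads from $(c,R_{P_a(s)})$ to that task. At each visible event, $T_i\subseteq\mu(T_{i-1},\sigma_i)$. Monotonicity and induction give $T_i\subseteq R_{P_a(s\sigma_1\cdots\sigma_i)}$ for all $i$. By~\eqref{eq:lang}, $s\sigma_1\cdots\sigma_r\in L(S^*/G)$.

\emph{Maximal permissiveness.} Let $S$ be valid. Lemma~\ref{lem:necessary} gives $E_S(\epsilon)\subseteq R_\epsilon$ and, inductively,
\[
E_S(wa)\subseteq\mu(E_S(w),a)\subseteq\mu(R_w,a)=R_{wa}.
\]
Hence $L(S/G)\subseteq L(S^*/G)$ by~\eqref{eq:lang}.

\emph{Time.} Building $D$ takes time polynomial in $N$, $n$ and $|\Sigma|$, and is unnecessary under full observation. The set $g(B)$ is the union of the sets $g(B')$ over growth steps from $B$ to $B'$, together with $B$ itself if $B\in\W^*$. Also,
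\[
\bar g(B)=g(B)\cup\bigcup_{y\in B}\bar g(B\setminus\{y\}).
\]
These recurrences fill both tables in time $O(N2^N)$, after which $\mu$ takes time $O(|\Sigma|2^N)$. The bounds now follow from Section~\ref{sec:time}.
\end{proof}

\subsection{The size of the closed loop}
For projections of deterministic automata, a single erased transition limits the subset construction to three quarters of all subsets~\cite{Wong,JM}. A similar saving occurs here, even though the supervisor may disable that transition.

\begin{theorem}[Exact worst-case size]\label{thm:size}
Assume full observation and $n\ge3$. Whenever a valid supervisor exists, the maximally permissive closed-loop language is generated by a deterministic automaton with at most $3n2^{n-3}-1$ states. For every $n\ge3$, some plant with $k=0$, over an alphabet depending on $n$, requires this many states.
\end{theorem}
\begin{proof}
The reachable pairs $(q,R)$ of $S^*$ form an automaton generating the closed-loop language. Their number is $\sum|R|$, summed over the distinct estimates $R=R_w$. If all hidden transitions are self-loops, each estimate has at most one member, and $n$ states suffice.

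Otherwise fix a hidden transition from $p$ to $p'\ne p$. Put $R^+=R\cup\{p'\}$ if $p\in R$, and $R^+=R$ otherwise. Call $R$ \emph{closed} if $R=R^+$. If an estimate $R_w$ is not closed, then $R_w^+\notin\W^*$, because $R_w\grow R_w^+$ and $R_w$ was the greatest choice. So $R\mapsto R^+$ is injective on estimates. There are $2^{n-2}$ non-closed sets, of average size $n/2$. Hence the number of pairs is at most
\[
\sum_{R\text{ closed}}|R|=n2^{n-1}-n2^{n-3}=3n2^{n-3}.
\]
Equality requires every nonempty closed set to be an estimate. In that case all estimates of the uncontrolled plant, being closed, belong to $\W^*$. By induction they are the sets $R_w$, so the closed-loop language is $L(G)$ and $n$ states suffice. Since $n\le3n2^{n-3}-1$, the upper bound follows.

For the lower bound, choose distinct states $p,p',\bot$, with $q_0=p'$ and $Q_S=\{\bot\}$. There is one hidden transition, which is uncontrollable and leads from $p$ to $p'$. For every partial map $f$ from $Q$ to $Q$, there is a visible controllable event acting as $f$. Then $\W^*$ consists of all closed sets other than $\{\bot\}$. Thus $\mu(R,f)=f(R)^+$ unless $f(R)=\{\bot\}$, in which case $\mu(R,f)=\emptyset$.

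Mapping an estimate of size $r<n$ bijectively onto a set that contains $p$ but not $p'$ produces an estimate of size $r+1$. All sizes therefore occur, and one more bijection produces any nonempty member of $\W^*$. So $3n2^{n-3}-1$ pairs are reachable.

Any two pairs $(q,R)\neq(q',R')$ allow different events. If $q\ne q'$, the event $\{q\mapsto p'\}$ can occur only at the first. If $q=q'$, we may assume that there is $y\in R\setminus R'$. Then $\{q\mapsto\bot,\ y\mapsto p'\}$ can occur only at the first.
\end{proof}

\subsection{Discussion}
Under full observation, each state of $S^*$ consists of the plant state and the adversary's exact closed-loop estimate. This is the form of supervisor sought in~\cite{Moulton}, but it need not fit inside $G\parallel H$. Applying Proposition~\ref{prop:screen} to the plants just constructed gives a product $G\parallel H$ with $n+2$ states, while the closed loop needs $3n2^{n-3}-1$. No method that only deletes and relabels parts of this product can solve the problem.

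\section{Bounding the Synthesis Time from Below}
Theorem~\ref{thm:size} leaves open whether a much faster algorithm could decide existence, or return a compressed supervisor. We rule this out by encoding about $2^n$ steps of an arbitrary computation in a plant with about $n$ states.

Our machine is the deterministic random-access machine (RAM) with logarithmic cost. We use the following consequence of the time hierarchy theorem of Cook and Reckhow~\cite{CR}: for each $\eta>0$, some language is decidable on inputs of length $m$ in time $O(2^m)$ but not in time $O(2^{(1-\eta)m})$.

\subsection{Technical developments}
\begin{definition}[Cube program]
A \emph{cube program} of dimension $\ell$ has finitely many unary predicates on $\{0,1\}^\ell$ and finitely many rules of the forms
\begin{align*}
\text{(R1)}\quad&v(z)\leftarrow\text{true},\\
\text{(R2)}\quad&v(z)\leftarrow(z_i=\alpha)\wedge v'(z[i:=\alpha']),\\
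\text{(R3)}\quad&v(z)\leftarrow v_0(z)\wedge v_1(z).
\end{align*}
Each rule applies to all $z$; the index $i$ and the bits $\alpha,\alpha'$ are part of the rule. The program \emph{accepts} if a designated goal fact $v^*(z^*)$ has a finite derivation.
\end{definition}

Two rules of type (R2) express $v(z)\leftarrow v'(z)$. By adding predicates, we may therefore assume that the head of an (R3) rule heads no other rule.

\begin{lemma}[Cube programs simulate RAMs with the same exponent]\label{lem:ram}
Let a language be decidable by a RAM in time $O(2^{m^e})$, for a fixed integer $e\ge1$. From an input of length $m$ one can construct, in time polynomial in $m$, a cube program of dimension $m^e+O(\log m)$ that accepts exactly when the input is in the language.
\end{lemma}
\begin{proof}
The simulation is given in Appendix~\ref{app}.
\end{proof}

We next store a fact in the adversary's estimate. As in~\cite{BMO}, an incorrect move adds a permanent non-secret state to the estimate. Encoding blocks of bits by sets of equal size lets us use only $1+o(1)$ states per bit.

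\begin{lemma}[Opacity control evaluates cube programs]\label{lem:plant}
From a cube program of dimension $\ell$ with $V$ predicates, one can construct a fully observed plant with $k=0$ and $\ell+o(\ell)+O(\log V)$ states that has a valid supervisor exactly when the program does not accept. The construction takes time polynomial in $\ell$ and the program size.
\end{lemma}
\begin{proof}
\emph{Registers.} A \emph{position} is a pair $(v,z)$. Store $v$ in one register, and divide $z$ among registers of $\lceil\log_2\ell\rceil$ bits, the last possibly shorter. For a register with $d$ values, reserve $r$ plant states, where $r\ge2$ is least with $\binom{r}{\lfloor r/2\rfloor}\ge d$. Encode its values by distinct subsets of size $\lfloor r/2\rfloor$. The \emph{code} of a position is the union of its register codes. Since $\binom{r}{\lfloor r/2\rfloor}\ge2^r/(r+1)$, the registers use
\[
\ell+O(\ell\log\log\ell/\log\ell+\log V)
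\]
states in total.

\emph{Moves.} The visible events are \emph{moves}. Each has a label in $\{0,1\}$ and a guard that prescribes the values of one or two registers.
\begin{itemize}
\item An (R1) rule gives a \emph{final} move with each label, guarded by the predicate value $v$.
\item An (R2) rule gives one move for each label and each value, consistent with $z_i=\alpha$, of the register containing bit $i$. Its guard prescribes $v$ and that value. Its effect replaces $v$ by $v'$ and sets bit $i$ to $\alpha'$.
\item An (R3) rule gives one move for each label $\beta$. Its guard prescribes $v$, and its effect replaces $v$ by $v_\beta$.
\end{itemize}
There are polynomially many moves.

\emph{Transitions.} Add five states $q_0,p,p',\top,\bot$, of which only $\bot$ is secret. Distinct hidden events lead from $q_0$ to $p$ and to each state in the code of the goal. A hidden event $h$ leads from $p$ to $p'$. It is the only controllable event.

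Every move loops at $\top$. On a register named in its guard, a move sends all states outside the prescribed code to $\top$. A non-final move maps the prescribed code bijectively onto the code of the new value, and loops on the states of all other registers. A final move has no further transitions from register states.

A non-final move with label $0$ sends $p$ to $p$ and $p'$ to $\top$. One with label $1$ sends $p'$ to $p$ and is undefined at $p$. Final moves act in the same way, with target $\bot$ in place of target $p$.

\emph{Estimates.} Fix a supervisor $S$. Let $\beta(w)=1$ if $p'\in E_S(w)$, and $\beta(w)=0$ otherwise. We define \emph{faithful} observations and their positions inductively. The empty observation is faithful and has the goal as its position. A faithful $w$ extends faithfully by any non-final move with a true guard and label $\beta(w)$; the new position is given by the effect of that move.

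By induction, the estimate after a faithful $w$ consists of the code of its position, the state $p$, the state $p'$ if $\beta(w)=1$, and $q_0$ if $w=\epsilon$. Every other next move falls under one of three cases.
\begin{enumerate}
\item Its guard is false, or it has label $0$ while $\beta(w)=1$. Then $\top$ belongs to the next estimate and all later ones. For a false guard, this holds because distinct codes of one register are incomparable.
\item It has label $1$ while $\beta(w)=0$. Then none of $p,p',\bot$ belongs to the next estimate or any later one.
\item It is final, its guard is true, and its label is $\beta(w)$. Then the next estimate is $\{\bot\}$.
\end{enumerate}
Thus $S$ is valid exactly when no faithful observation has a position whose predicate heads an (R1) rule.

\emph{Equivalence.} Suppose that the goal is derivable. Consider a derivable position whose predicate heads no (R1) rule. For either label, some move with a true guard leads to a position with smaller minimum derivation height. Against every supervisor, some faithful observation therefore reaches an (R1) rule, and no supervisor is valid.

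Suppose that the goal is not derivable. Let $S$ track the position $(v,z)$ and enable $h$ exactly when $v$ heads an (R3) rule whose premise $v_0(z)$ is derivable. From an underivable position, every faithful move leads to an underivable position. No (R1) rule is reached, so $S$ is valid.
\end{proof}

\subsection{Proof of optimality}
\begin{theorem}[The base $2$ is optimal]\label{thm:lower}
For every $\eta>0$, no deterministic RAM decides whether a valid supervisor exists in time $2^{(1-\eta)n}$ times a polynomial in the input size. This holds for fully observed instances with $k=0$, polynomially many events, and a two-state observer $H$. Under full observation the existence problem is \textup{EXPTIME}-complete, with or without tasks.
\end{theorem}
\begin{proof}
We may assume $\eta<1$. Choose a language decidable in time $O(2^m)$ but not in time $O(2^{(1-\eta/2)m})$. Lemmas~\ref{lem:ram} and~\ref{lem:plant}, followed by Proposition~\ref{prop:screen}, reduce its complement in polynomial time to instances of the stated form with $n=m+o(m)$. The supposed algorithm would decide the language in time $2^{(1-\eta)m+o(m)}$, a contradiction.

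With arbitrary $e$ in Lemma~\ref{lem:ram}, the same reduction proves EXPTIME-hardness, since EXPTIME is closed under complement. Membership follows from Theorem~\ref{thm:main}.
\end{proof}

\section{The Case of Unobservable Controllable Events}\label{sec:unobs}
We now keep $\Sigma_a\subseteq\Sigma_s$ and drop $\Sigma_c\subseteq\Sigma_s$. The number of supervisor histories compatible with an adversary observation can then serve as a counter.

\subsection{Deterministic supervisors}
A \emph{lossy counter machine} has finitely many locations, counters and instructions $(\lambda,\mathit{op},\lambda')$. Each operation is $\mathrm{inc}_i$, $\mathrm{dec}_i$ or $\mathrm{zero}_i$ for a counter $i$. The instruction takes $(\lambda,\kappa)$ to any $(\lambda',\kappa')$ with nonnegative integer counters such that $\kappa'_j\le\kappa_j$ for $j\neq i$ and, respectively,
\[
\kappa'_i\le\kappa_i+1,\qquad\kappa'_i\le\kappa_i-1,\qquad\kappa'_i=0 .
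\]
It is undecidable whether such a machine has an infinite run from $(\lambda_0,\mathbf 0)$ that visits a given location $\lambda_f$ infinitely often~\cite{Mayr,Schnoebelen}.

\begin{theorem}\label{thm:undec}
If $\Sigma_a\subseteq\Sigma_s$ and $\Sigma_c$ is arbitrary, the existence of a valid supervisor is undecidable, even with one task and one secret state.
\end{theorem}
\begin{proof}
Given a lossy counter machine, we build a plant. Its states include the locations, states $g_i$ and $u_i$ for each counter $i$, and $q_0,g_\star,m_\star,\top,\bot,\times$. The only secret state is $\bot$. The task contains all states except $m_\star$ and $\times$. No transition leaves $\top$, $\bot$ or $\times$.

Hidden uncontrollable events $\iota_1,\iota_2,\iota_3$ lead from $q_0$ to $\lambda_0,g_\star,m_\star$, respectively. A hidden controllable event $\nu_i$ leads from $g_\star$ to $g_i$.

The \emph{options} of a location are its outgoing instructions. The options of $u_i$ are $\mathsf{stay}$ and $\mathsf{quit}$. Options are controllable events outside $\Sigma_s$. An option $o$ of $p$ leads from $p$ to a new state $[p,o]$, from which every other option of $p$ leads to $\times$. The control pattern cannot change after an unobserved event, so enabling two options of a reached state allows the plant to block.

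A visible uncontrollable event $\theta$ ends a round. It loops at $g_\star$ and $m_\star$, takes $g_i$ and $[u_i,\mathsf{stay}]$ to $u_i$, and takes $[\lambda,\tau]$ to the target location of instruction $\tau$. The remaining events are visible tests, of which only $\mathsf{fin}$ is controllable:
\begin{center}
\begin{tabular}{lll}
\toprule
Event & Leads to $\bot$ from & Leads to $\top$ from\\
\midrule
$\mathrm{inc}_i?$ & $g_i$ & $[\lambda,\tau]$, if $\tau$ performs $\mathrm{inc}_i$\\
$\mathrm{dec}_i?$ & $[\lambda,\tau]$, if $\tau$ performs $\mathrm{dec}_i$ & $[u_i,\mathsf{quit}]$\\
$\mathrm{zero}_i?$ & $[u_i,\mathsf{stay}]$ & $[\lambda,\tau]$, if $\tau$ does not perform $\mathrm{zero}_i$\\
$\mathsf{fin}$ & $m_\star$ & $\lambda_f$\\
\bottomrule
\end{tabular}
\end{center}
A closed-loop string belongs to \emph{round $r$} if its adversary projection is $\theta^r$. A string ending in $u_i$ is a \emph{unit} of counter $i$.

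Suppose that $S$ is valid. Every $\iota_3\theta^r$ is a closed-loop string. By nonblocking, $\mathsf{fin}$ follows it for infinitely many $r$. By opacity, each such round contains a string ending in $\lambda_f$. As at most one option is enabled at a reached state, each round has at most one string ending in a location. By prefix closure, each round $r$ has exactly one, and exactly one instruction $\tau_r$ follows it.

Let $\kappa_i(r)$ be the number of units of counter $i$ in round $r$. Then $\kappa_i(0)=0$. The number $\kappa_i(r+1)$ counts the units that take $\mathsf{stay}$, plus one if $\iota_2\theta^r\nu_i$ is allowed. Opacity at the three counter tests has the following consequences:
\begin{itemize}
\item a new unit appears only if $\tau_r$ performs $\mathrm{inc}_i$;
\item if $\tau_r$ performs $\mathrm{dec}_i$, some unit takes $\mathsf{quit}$ and so does not stay;
\item if $\tau_r$ performs $\mathrm{zero}_i$, no unit stays.
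\end{itemize}
The instructions $\tau_r$ and counters $\kappa(r)$ thus form a lossy run that visits $\lambda_f$ infinitely often.

Conversely, take such a run, with instructions $\tau_r$. Distinct units in round $r$ have distinct supervisor observations $\iota_2\theta^{r'}\nu_i\theta^{r-r'}$, so they can be controlled separately. After the observation $\iota_1\theta^r$, enable $\tau_r$ and no other option. Enable $\nu_i$ after $\iota_2\theta^r$ exactly when $\tau_r$ performs $\mathrm{inc}_i$. Let one unit of counter $i$ quit on $\mathrm{dec}_i$, let all of them quit on $\mathrm{zero}_i$, and let all other units stay. By induction, the number of units is at least the counter value in the run, so a unit is available for every decrement. Enable $\mathsf{fin}$ exactly in the rounds whose location is $\lambda_f$.

Every observation that can reach $\bot$ can then also reach $\top$. The state $\times$ is never reached, and from $m_\star$ the task can always be completed. This supervisor is valid.
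\end{proof}

\subsection{Nondeterministic supervisors}
Following~\cite{XYL}, a \emph{nondeterministic supervisor} offers a nonempty set of control patterns initially and after each observed event. One pattern is picked, unseen by the adversary, and later offers may depend on earlier picks. Runs record both events and picks. Opacity, nonblocking and permissiveness are defined on these runs.

\begin{corollary}\label{cor:nd}
Let $\Sigma_a\subseteq\Sigma_s$, with $\Sigma_c$ and the tasks arbitrary. If a valid nondeterministic supervisor exists, then a finite-state maximally permissive one exists. Existence can be decided, and this supervisor constructed, in doubly exponential time.
\end{corollary}
\begin{proof}
Form a plant with states $Q\cup(Q\times\Gamma)$ and initial state $q_0$. Each $\gamma\in\Gamma$ is a new hidden controllable event taking $q$ to $(q,\gamma)$. All old events become uncontrollable. If $\sigma\in\gamma$ and $q'=\delta(q,\sigma)$, then $\sigma$ takes $(q,\gamma)$ to $q'$ when $\sigma\in\Sigma_s$, and to $(q',\gamma)$ otherwise. Secrets and tasks are read from the $Q$-component. Add the task $Q\times\Gamma$, which forces every reachable offer to be nonempty.

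Valid supervisors of this plant correspond to valid nondeterministic supervisors of $G$, with the same runs. Both inclusions of Problem~\ref{prob} hold, and the new supervisor's observer has at most $(1+|\Gamma|)2^n$ states. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion}
When the supervisor observes the controllable events and the adversary's events, the viable estimates are closed under union, even in the presence of tasks. This yields the maximally permissive nonblocking opacity-enforcing supervisor, with a time exponent that no deterministic RAM can improve and, under full observation, an exact worst-case size. Once controllable events may be unobservable, the nonblocking problem is undecidable for deterministic supervisors.

Our time lower bound uses an alphabet that grows with the plant, and it does not cover randomized algorithms. Under partial observation, we have determined the exponent in terms of $N$ but not in terms of $n$. These cases are natural subjects for further work.

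\appendix
\section{Omitted Proofs}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:ram}]
Throughout, ``polynomial'' means polynomial in $m$. We first arrange that each stored record is read at most once. We then route the reads through a cube without collisions and express the routing by rules. The plan follows the cyclic-circuit simulations of~\cite{HKO,Heath}, and Step~2 uses the classical packing argument for butterfly networks~\cite{Leighton}.

\emph{Step 1: reading each record once.}
By the standard simulation that stores long integers as lists and memory in a trie, we may assume that the machine has constantly many registers, has words and addresses of $O(m^e)$ bits, and takes $2^{m^e}\operatorname{poly}(m)$ steps.

Represent the memory of this word machine by a binary tree indexed by address bits. An internal record holds two possibly null pointers, and a leaf holds a word. A missing leaf represents zero. For every memory access, read the existing records on the path to the address. Then create fresh records for the whole path, from the leaf upwards, one per step. A pointer is the number of the step that created its record. A record that has been read is no longer in the tree after the access, so it is never read again.

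Let $U_t$ be the local state at step $t$. It holds the input, the number $t$, the control state and registers, the root pointer, the path being copied, and the record created at this step, if any. For some $\ell=m^e+O(\log m)$ we obtain states $U_0,\dots,U_{2^\ell-1}$ of polynomial length with these properties:
\begin{itemize}
\item $U_t$ determines whether step $t$ is \emph{reading} and, if so, an address $a_t\le t$;
\item different reading steps have different addresses;
\item $U_{t+1}$ is computable in polynomial time from $U_t$ and, for a reading step, $U_{a_t}$;
\item the machine idles without reading after it halts, and one bit of the last state gives its answer.
\end{itemize}

\emph{Step 2: routes.}
Identify the nodes of $\{0,1\}^\ell$ with $0,\dots,2^\ell-1$, where bit $i$ has weight $2^i$. A \emph{$j$-group} consists of all nodes with the same $j$ leading bits. For a reading step $t$, put $p_0(t)=t$. For $1\le j\le\ell$, let $p_j(t)$ have the $j$ leading bits of $a_t$, followed by the $(\ell-j)$-bit number of earlier reading steps whose addresses lie in that $j$-group. This number fits because the addresses are distinct. Thus $p_j$ is injective and $p_\ell(t)=a_t$. For $j\ge1$, the values of $p_j$ fill an initial segment of each $j$-group in time order.

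If $t<t'$ are reading steps with addresses in the same $(j+1)$-group, then counting the relevant steps in $[t,t')$ gives
\begin{equation}\label{eq:pack}
0<p_{j+1}(t')-p_{j+1}(t)\le p_j(t')-p_j(t).
\end{equation}
For $0\le j<\ell$ and $0\le i\le\ell$, let $p_{j,i}(t)$ have the lowest $i$ bits of $p_{j+1}(t)$ and the remaining bits of $p_j(t)$. Let $\beta_j(t)$ be the $(j+1)$st leading bit of $a_t$.

We claim that $t\mapsto(\beta_j(t),p_{j,i}(t))$ is injective. Suppose that $t<t'$ give the same pair. The $j$ leading bits of $p_{j,i}(t)$ are those of $a_t$, so the two addresses lie in the same $(j+1)$-group. Agreement of the lowest $i$ bits makes the first difference in~\eqref{eq:pack} a multiple of $2^i$. Agreement of the remaining bits makes the second difference smaller than $2^i$. This contradicts~\eqref{eq:pack}.

\emph{Step 3: local assignments.}
Give each node $O(\ell^2)$ variables of polynomial length. Their \emph{intended values} are listed below; all other entries are intended to be undefined.
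\begin{itemize}
\item $U(t)=U_t$ for every step $t$.
\item $A_j(p_j(t))=a_t$ for reading $t$ and $0\le j\le\ell$. For other steps, $A_0(t)=\mathsf{none}$.
\item Wherever $A_j(z)$ is defined, with $j<\ell$, $C_j(z)=(c_0,c_1)$. Here $c_\beta$ counts the nodes $z'\le z$ in the $j$-group of $z$ for which $A_j(z')$ is an address with $(j+1)$st leading bit $\beta$.
\item $M_{j,i,\beta}(p_{j,i}(t))=(a_t,p_{j+1}(t))$ for reading $t$ with $\beta_j(t)=\beta$. We call the second component the \emph{target}.
\end{itemize}
Step~2 shows that these values are well defined. Each reading step $t$ has a \emph{chain} of entries from $A_0(t)$ to $A_\ell(a_t)$. Between $A_j$ and $A_{j+1}$, the chain passes through $M_{j,0,\beta},\dots,M_{j,\ell,\beta}$ with $\beta=\beta_j(t)$. Different chains are disjoint. The value of an entry determines the next entry of its chain, whose node differs in at most one bit. For each entry $Y(z)$ in the chain of $t$, there is also a reply entry $\widehat Y(z)$ with intended value $U_{a_t}$.

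The following assignments compute the entries. An assignment applies only when all its arguments have values and its stated condition holds.
\begin{enumerate}
\item Set $U(0)=U_0$. For $z>0$, compute $U(z)$ from $U(z-1)$ if that state is not reading, and from $U(z-1)$ and $\widehat A_0(z-1)$ if it is. Compute $A_0(z)$ from $U(z)$.
\item Compute $C_j(z)$ from $A_j(z)$ if $z$ is the first node of its $j$-group, and from $A_j(z)$ and $C_j(z-1)$ otherwise.
\item If $A_j(z)$ is an address $a$ with $(j+1)$st leading bit $\beta$, compute $M_{j,0,\beta}(z)$ from $a$ and $C_j(z)$. Its target consists of the $j+1$ leading bits of $a$ followed by $c_\beta-1$.
\item For $i<\ell$, copy $M_{j,i,\beta}(z')$ to $M_{j,i+1,\beta}(z)$ if $z$ is $z'$ with bit $i$ replaced by that of the target. Copy the address in $M_{j,\ell,\beta}(z)$ to $A_{j+1}(z)$.
\item If $A_\ell(z)$ has a value, copy $U(z)$ to $\widehat A_\ell(z)$. If the value of a chain entry $Y(z)$ designates $Y'(z')$ as the next entry, copy $\widehat Y'(z')$ to $\widehat Y(z)$.
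\end{enumerate}
Each assignment, applied to intended values, produces an intended value. So no other value is ever produced.

All intended values are produced, by induction on $t$. Suppose that the entries of all earlier steps have their values. Assignment~1 gives $U(t)$ and $A_0(t)$, and assignment~2 gives $C_0(t)$. If $t$ is reading, its chain is filled in order, because any required $C_j(p_j(t)-1)$ belongs to an earlier step. Since $a_t\le t$, the value $U(a_t)$ is available. The reply then travels back to $\widehat A_0(t)$.

\emph{Step 4: translation into rules.}
Splitting cases, we have polynomially many assignment schemes, each applying uniformly to all nodes $z$. A scheme computes one variable at $z$ by a partial polynomial-time function of $z$ and of at most two arguments. Each argument is a specified variable at $z$, at $z-1$, or at $z$ with a specified bit flipped.

For each bit of each variable, introduce two predicates, stating that the bit has value $0$ and that it has value $1$. Rules (R1) and (R2) test bits of $z$ and fetch a predicate across a bit flip. To fetch a predicate $v$ from $z-1$, use $d_0$ with the rules
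\[
d_i(z)\leftarrow(z_i=1)\wedge v(z[i:=0]),\qquad
d_i(z)\leftarrow(z_i=0)\wedge d_{i+1}(z[i:=1])
\]
for $0\le i<\ell$, and no rule for $d_\ell$.

For each scheme, construct a polynomial-size Boolean circuit that computes its condition and its result. Give every gate two predicates, one per value, and a rule for each row of its truth table. Derive a bit of the assigned variable when three things have been derived: some value for every argument bit, the value $1$ for the condition, and the corresponding value of the output gate. Longer conjunctions are split into (R3) rules.

By induction on derivations, every derived bit of a variable is a bit of its intended value. Indeed, the rule for that bit requires all arguments to be defined, and the argument bits used in its derivation are correct by the induction hypothesis. Conversely, every application of an assignment is reproduced by the rules, so all bits of intended values are derived. Take as the goal the fact that the answer bit of $U(2^\ell-1)$ is $1$. The program has dimension $\ell$ and is constructed in polynomial time.
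\end{proof}

\end{document}
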